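\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Explicit $c$-splitting potentials for general\\ multi-marginal $c$-cyclically monotone sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

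\begin{abstract}
\noindent
With two marginals, Rockafellar's formula produces $c$-splitting potentials for every $c$-cyclically monotone set. Bartz, Bauschke and Wang asked for a multi-marginal analogue, and they gave one for sums of two-marginal costs and sets with cyclically monotone two-marginal projections. We give a formula which needs no assumption on the set beyond $c$-cyclic monotonicity. It applies whenever $c$ is a countable supremum of sums of functions of disjoint groups of at most two variables, in particular to all lower semicontinuous costs on second countable spaces. For the latter costs it yields potentials with the smallest possible contact set. For two marginals it reduces to Rockafellar's formula. We also show that the question has a negative answer for arbitrary costs: over ZF, the existence of potentials for the classical cost on three copies of an arbitrary Hilbert space is equivalent to the Hahn--Banach theorem. Finally, for sums of two-marginal costs we determine exactly which interaction graphs admit a choice-free construction.
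\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 49Q22, 49N15; Secondary 03E25, 46A22, 47H05, 52A01.

\noindent{\bfseries Keywords:} $c$-cyclically monotone, $c$-splitting set, contact set, Hahn--Banach theorem, multi-marginal, optimal transport, Rockafellar's antiderivative.
}

\section{Introduction}

Optimal transport with more than two marginals arises in economics, statistics and density functional theory; see the survey \cite{Pas}. Much of the structure of optimal plans is read off from the dual problem. Given probability spaces $(X_i,\mu_i)$, $1\le i\le N$, and a cost $c$ on their product $X$, Kellerer's theorem \cite{Kel} states, under mild hypotheses, that
\[
\max_{\pi}\int_X c\,d\pi=\min_{c\,\le\,u_1\oplus\cdots\oplus u_N}\ \sum_{i=1}^N\int_{X_i}u_i\,d\mu_i ,
\]
where $\pi$ ranges over the measures with marginals $\mu_1,\dots,\mu_N$. An optimal plan therefore lives on a set where $c=u_1\oplus\cdots\oplus u_N$. Such sets are called $c$-splitting, and they are $c$-cyclically monotone. When $N=2$, a formula going back to Rockafellar \cite{Roc,Roch,Rus} recovers potentials $(u_1,u_2)$ from any $c$-cyclically monotone set $\Gamma$, for any real-valued cost on any two sets.

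When $N\ge3$, Griessler \cite{Gri} proved that potentials exist for continuous costs on Polish spaces. His proof uses Tychonoff's theorem and gives no formula. Bartz, Bauschke and Wang \cite{BBW} posed the problem of finding an explicit construction. Their main theorem (Fact~\ref{f:BBW} below) provides one when $c$ is a sum of two-marginal costs $c_{i,j}$ and each two-marginal projection of $\Gamma$ is $c_{i,j}$-cyclically monotone. They also showed that this hypothesis can fail for cyclically monotone sets, already for the classical cost $\sum_{i<j}\scal{x_i}{x_j}$ in the plane. For the classical cost, potentials were later identified in \cite[Theorem~4.3]{BBPW} under the assumption that the sums $x_1+\cdots+x_N$, $x\in\Gamma$, fill the whole space. Successive $c$-conjugation \cite{GS,Gri,CAB} improves potentials, but it needs a splitting tuple to start from. See \cite{DKW} for a survey. We are not aware of an earlier construction which treats all $c$-cyclically monotone sets, even for the classical cost in the plane.

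In this paper we remove the hypothesis on the projections, and we allow costs which are not sums of two-marginal ones. Our main result (Theorem~\ref{t:main}) is a formula for potentials of an arbitrary $c$-cyclically monotone set. It holds, for example, if two of the $X_i$ are arbitrary sets, the others are second countable spaces, and $c$ is lower semicontinuous in these other variables. The formula consists of a supremum over finite configurations of points, an integral over a cube, and a limit. Rockafellar's formula and the theorem of \cite{BBW} are recovered from it (Remark~\ref{r:conj} and Corollary~\ref{c:sum}). For lower semicontinuous costs on second countable spaces, the sum of our potentials touches $c$ only where the sum of every splitting tuple does.

As with Rockafellar's formula, the verification does not use the axiom of choice. This lets us show that some restriction on the cost is unavoidable. For the classical cost on arbitrary Hilbert spaces and $N\geq3$, the existence of potentials is equivalent to the Hahn--Banach theorem, and for one specific set $\Gamma$ it is consistent with the usual axioms that no potentials can be defined at all. Thus the question of \cite{BBW}, read for arbitrary costs on arbitrary sets, has a negative answer. Within the class of costs studied in \cite{BBW}, we locate the boundary between the two answers in terms of the interaction graph (Theorem~\ref{t:graph}).

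Several of our tools are borrowed. Selecting a point of a convex set by averaging the gradient of its support function is the idea of the Steiner point \cite{Sch}. Averaging in countably many directions is a smoothing device from Banach space theory \cite{FWZ,FZ}. Costs which are suprema of separable functions appear in \cite{CE}. For finite sets, the existence of a smallest contact set is the strict complementarity of linear programming. Our negative results rest on a universality theorem for sets of potentials, in the spirit of the one of De~Loera and Onn \cite{DO} for three-way transportation polytopes.

Section~2 contains the construction. Section~3 treats the classical cost and gives the negative results. Section~4 deals with sums of two-marginal costs. We first fix notation.

Let $N\ge2$ and $I=\{1,\dots,N\}$. Let $X_1,\dots,X_N$ be nonempty sets with product $X$, let $c\colon X\to\RR$, and let $\Gamma\subseteq X$ be nonempty. For $J\subseteq I$ we write $X_J=\prod_{i\in J}X_i$, we denote the projection by $P_J\colon x\mapsto x_J$, and we put $\Gamma_J=P_J(\Gamma)$; braces are dropped in $\Gamma_i$ and $\Gamma_{i,j}$. The function $\iota_S$ equals $0$ on $S$ and $+\infty$ elsewhere. When $N=2$, the $c$-conjugate of $\rho\colon X_1\to\RX$ is $\rho^c(b)=\sup_{a}\big(c(a,b)-\rho(a)\big)$. A real-valued function on a real vector space is \emph{superlinear} if it is superadditive and positively homogeneous. We set $\NN=\{0,1,\dots\}$.

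Our signs are those of \cite{BBW}, so the total cost is maximized. We write ZF for set theory without the axiom of choice, ZFC for set theory with it, and DC for the axiom of dependent choice. The Hahn--Banach theorem is used in the form
\begin{equation}\tag{HB}
\text{every superlinear function on a real vector space has a linear majorant.}
\end{equation}
Unless we say otherwise, our proofs take place in ZF. All integrals below are Riemann integrals of Lipschitz functions.

\section{Multi-marginal $c$-cyclically monotone sets and an explicit construction of $c$-splitting tuples}

We start with the basic notions and the two known constructions.

\begin{definition}
The set $\Gamma$ is \emph{$c$-cyclically monotone} if
\[
\sum_{j=1}^p c\big(x_1^{\sigma_1(j)},\dots,x_N^{\sigma_N(j)}\big)\le\sum_{j=1}^p c(x^j)
\]
for all $p\geq1$, all $x^1,\dots,x^p\in\Gamma$ and all permutations $\sigma_1,\dots,\sigma_N$ of $\{1,\dots,p\}$.
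\end{definition}

\begin{definition}
Functions $u_i\colon X_i\to\RX$, $i\in I$, form a \emph{$c$-splitting tuple} of $\Gamma$ if $c(x)\le\sum_iu_i(x_i)$ for all $x\in X$, with equality for $x\in\Gamma$. The set of all $x\in X$ at which equality holds is the \emph{contact set} of the tuple. A set which has a $c$-splitting tuple is \emph{$c$-splitting}.
\end{definition}

Every $c$-splitting set is $c$-cyclically monotone \cite[Fact~2.3]{BBW}.

\begin{fact}[\cite{Roc,Roch,Rus}; see {\cite[Fact~2.6]{BBW}}]\label{f:Rock}
Let $N=2$, let $\Gamma$ be $c$-cyclically monotone, and let $s\in\Gamma$. For $a\in X_1$ put
\begin{equation}\label{e:rho}
\rho(a)=\sup\Big\{\sum_{j=1}^p\big(c(x_1^{j+1},x_2^j)-c(x^j)\big)\ \Big|\ p\ge1,\ x^1,\dots,x^p\in\Gamma,\ x_1^1=s_1,\ x_1^{p+1}=a\Big\}.
\end{equation}
Then $\rho(s_1)=0$ and $(\rho,\rho^c)$ is a $c$-splitting tuple of $\Gamma$.
\end{fact}

\begin{fact}[{\cite[Theorem~2.7]{BBW}}]\label{f:BBW}
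Let $c(x)=\sum_{i<j}c_{i,j}(x_i,x_j)$, and suppose that every $\Gamma_{i,j}$ is $c_{i,j}$-cyclically monotone. Let $(\rho_{i,j},\rho_{i,j}^{c_{i,j}})$ be a splitting pair of $\Gamma_{i,j}$, for instance the one in Fact~\ref{f:Rock}. Then the functions
\[
u_i=\sum_{k>i}\rho_{i,k}+\sum_{k<i}\rho_{k,i}^{c_{k,i}}
\]
form a $c$-splitting tuple of $\Gamma$. Its contact set is $\Gamma$ provided that each $\Gamma_{i,j}$ is the contact set of its pair and $\Gamma=\bigcap_{i<j}P_{i,j}^{-1}(\Gamma_{i,j})$.
\end{fact}

Our hypothesis concerns the cost only.

\begin{definition}
Let $\PP$ be a partition of $I$, whose members we call \emph{cells}. A \emph{decomposition} of $c$ over $\PP$ is a family of functions $g_{n,C}\colon X_C\to\left[-\infty,+\infty\right[$, where $n\in\NN$ and $C\in\PP$, such that
\[
c=\sup_{n\in\NN}g_n,\qquad\text{where}\quad g_n(x)=\sum_{C\in\PP}g_{n,C}(x_C).
\]
We call $c$ \emph{$k$-decomposable} if it has a decomposition whose cells have at most $k$ elements. Every cost has the \emph{trivial decomposition} $\PP=\{I\}$, $g_n=c$.
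\end{definition}

\begin{example}\label{ex:dec}
\leavevmode
\begin{enumerate}
\item Let $\varnothing\ne K\subsetneq I$. Suppose that $X_i$ is a second countable space for $i\notin K$ and that $c(x_K,\cdot)$ is lower semicontinuous on $X_{I\setminus K}$ for every $x_K\in X_K$. Let $U_n=\prod_{i\notin K}U_{n,i}$, $n\in\NN$, be a base of nonempty open boxes. Then
\[
g_{n,K}(x_K)=\inf_{z\in U_n}c(x_K,z),\qquad g_{n,\{i\}}=-\iota_{U_{n,i}}\quad(i\notin K)
\]
is a decomposition, so $c$ is $|K|$-decomposable. In particular, lower semicontinuous costs on products of second countable spaces are $1$-decomposable. If all but two of the $X_i$ are countable, then every cost is $2$-decomposable.
\item Let $(z_n)$ be a dense sequence in a real Hilbert space. The classical cost is $1$-decomposable, because
\[
\sum_{i<j}\scal{x_i}{x_j}=\sup_n\sum_{i=1}^N\Big(\scal{x_i}{z_n}-\tfrac12\|x_i\|^2-\tfrac1{2N}\|z_n\|^2\Big).
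\]
\item A decomposition over $\PP$ yields one over every coarser partition. If $c=\sup_ng_n$ and $c'=\sup_ng'_n$ are decomposed over $\PP$, then so is $c+c'=\sup_{(n,n')}(g_n+g'_{n'})$.
\end{enumerate}
\end{example}

Fix a decomposition of $c$, for the moment with cells of any size, and a point $s\in\Gamma$. In the construction we assume that
\[
c(s)=0.
\]
In general one subtracts $c(s)$ from $c$ and from the $g_{n,C}$ with $N\in C$, and adds $c(s)$ to the last potential at the end. Put $Y=\Gamma_1\times\cdots\times\Gamma_N$ and $L=\{n\in\NN\mid g_n\not\equiv-\infty\text{ on }Y\}$.

\begin{definition}\label{d:R}
Let $E$ be the real vector space generated by symbols $e_{i,a}$ ($i\in I$, $a\in\Gamma_i$) and $f_{n,C}$ ($n\in L$, $C\in\PP$), subject only to the relations
\[
e_{i,s_i}=0\quad(i\in I),\qquad\sum_{C\in\PP}f_{n,C}=0\quad(n\in L).
\]
For $y\in Y$ write $[y]_C=\sum_{i\in C}e_{i,y_i}$ and $[y]=\sum_{i\in I}e_{i,y_i}$. A \emph{step} is an element of $E\times\RR$ of one of the two forms
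\[
\big(-[x],\,-c(x)\big)\qquad\text{or}\qquad\big([y]_C-f_{n,C},\ g_{n,C}(y_C)\big),
\]
where $x\in\Gamma$, $y\in Y$, $n\in L$, $C\in\PP$ and $g_{n,C}(y_C)>-\infty$. For $\nu\in E$ we set
\begin{equation}\label{e:R}
R(\nu)=\sup\Big\{\sum_{j=1}^pt_j\beta_j\ \Big|\ p\ge0,\ t_j>0,\ (\nu_j,\beta_j)\text{ are steps},\ \sum_{j=1}^pt_j\nu_j=\nu\Big\}.
\end{equation}
\end{definition}

As in \eqref{e:rho}, we take points of $\Gamma$ apart, assemble new points from the pieces, and record the best gain. The vector $\nu$ prescribes the net change in the pieces.

\begin{lemma}\label{l:R}
\leavevmode
\begin{enumerate}
\item $R([y])\ge c(y)$ for every $y\in Y$, and $R>-\infty$ on $E$.
\item $\Gamma$ is $c$-cyclically monotone if and only if $R(0)=0$. In this case $R$ is real-valued and superlinear.
\item If $(v_1,\dots,v_N)$ is a $c$-splitting tuple of $\Gamma$, then $R$ has a linear majorant $\ell$ with $\ell(e_{i,a})=v_i(a)-v_i(s_i)$ for all $i\in I$ and $a\in\Gamma_i$.
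\end{enumerate}
\end{lemma}

\begin{proof}
(i): If $g_n(y)>-\infty$, then the steps $([y]_C-f_{n,C},g_{n,C}(y_C))$, $C\in\PP$, add up to $([y],g_n(y))$. Taking the supremum over $n$ gives $R([y])\ge c(y)$.

The set $\{R>-\infty\}$ is a convex cone, so it suffices to show that it contains each generator and its negative. We have $e_{i,a}=[y]$, where $y$ is $s$ with its $i$th entry replaced by $a$. Next, take $x\in\Gamma$ with $x_i=a$, and let $y$ be $x$ with its $i$th entry replaced by $s_i$; then $-e_{i,a}=[y]-[x]$. For $n\in L$ take $y\in Y$ with $g_n(y)>-\infty$; then $-f_{n,C}=([y]_C-f_{n,C})-[y]_C$. Finally, $f_{n,C}=\sum_{C'\ne C}(-f_{n,C'})$.

(ii): By \eqref{e:R}, $R$ is superadditive, $R(t\nu)=tR(\nu)$ for $t>0$, and $R(0)\ge0$. Suppose that $R(0)=0$. Then $R(\nu)\le-R(-\nu)<+\infty$, so $R$ is real-valued and superlinear. If $y^1,\dots,y^p$ arise from $x^1,\dots,x^p\in\Gamma$ by permuting each coordinate, then $\sum_j([y^j]-[x^j])=0$, and (i) gives $\sum_j(c(y^j)-c(x^j))\le R(0)=0$.

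Now suppose that $R(0)>0$, so that $\sum_jt_j\nu_j=0$ and $\sum_jt_j\beta_j>0$ for some steps and some $t_j>0$. The first condition is a finite homogeneous linear system in the $t_j$ with integer coefficients, so its rational solutions are dense in its real solutions. After perturbing the $t_j$, clearing denominators and repeating steps, we may assume that every $t_j$ equals $1$.

For each $n$, the number of steps of the second form with index $(n,C)$ is then independent of $C$. We can therefore sort these steps into groups, each with a common $n$ and with one step for every cell. Each group adds up to $([y],g_n(y))$ for some $y\in Y$. Since $g_n\le c$, we obtain finite lists $(y^j)$ in $Y$ and $(x^j)$ in $\Gamma$ with
\[
\sum_j[y^j]=\sum_j[x^j]\qquad\text{and}\qquad\sum_jc(y^j)>\sum_jc(x^j).
\]
Because $[s]=0$ and $c(s)=0$, we may pad the shorter list with copies of $s$ until the lengths agree. Every $a\ne s_i$ occurs equally often in $(y^j_i)_j$ and in $(x_i^j)_j$, and hence so does $s_i$. Thus $(y_i^j)_j$ is a permutation of $(x_i^j)_j$ for each $i$, and $\Gamma$ is not $c$-cyclically monotone.

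(iii): Each $v_i$ is finite on $\Gamma_i$. Since $\sum_iv_i(s_i)=c(s)=0$, we may assume that $v_i(s_i)=0$ for every $i$. For $n\in L$ put
\[
m_{n,C}=\inf_{y\in Y}\Big(\sum_{i\in C}v_i(y_i)-g_{n,C}(y_C)\Big)<+\infty .
\]
The cells are disjoint and $Y$ is a product, so $\sum_Cm_{n,C}=\inf_{y\in Y}\big(\sum_iv_i(y_i)-g_n(y)\big)\ge0$. In particular every $m_{n,C}$ is finite. The assignments
\[
\ell(e_{i,a})=v_i(a),\qquad\ell(f_{n,C})=m_{n,C}-\frac1{|\PP|}\sum_{C'\in\PP}m_{n,C'}
\]
respect the relations of $E$. As $\ell(f_{n,C})\le m_{n,C}$, we have $\ell(\nu)\ge\beta$ for every step $(\nu,\beta)$. Hence $\ell\ge R$.
\end{proof}

For $N\ge3$ the values $\pm R(\pm e_{i,a})$ need not fit together into a splitting tuple (see Example~\ref{ex:two}). We correct this by averaging.

\begin{lemma}\label{l:avg}
Let $R$ be a superlinear function on a real vector space $E$, and let $(f_k)_{k\ge1}$ be a sequence in $E$. Let $F$ be the closure of the span of the $f_k$ with respect to the seminorm $\omega(\nu)=-R(\nu)-R(-\nu)$. Put
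\[
w_k=\frac{2^{-k}f_k}{1+\omega(f_k)},\qquad Q_m=\big[-\tfrac12,\tfrac12\big]^m,\qquad Z_m(t)=\sum_{k=1}^mt_kw_k .
\]
Then the limit
\begin{equation}\label{e:Psi}
\Psi(\nu)=\lim_{m\to\infty}\int_{Q_m}\Big(R\big(\nu+mZ_m(t)\big)-R\big(mZ_m(t)\big)\Big)\,dt
\end{equation}
exists for every $\nu\in E$, and the following hold.
\begin{enumerate}
\item $\Psi$ is superlinear and $\Psi\ge R$.
\item $\Psi$ is linear on $F$.
\item If $\nu\in F$ and $\Psi(\nu)=R(\nu)$, then $\omega(\nu)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $D_\nu(\mu)=R(\nu+\mu)-R(\mu)$. Superadditivity gives
\begin{equation}\label{e:D1}
R(\nu)\le D_\nu(\mu)\le-R(-\nu).
\end{equation}
Since $D_\nu(\mu+\eta)-D_\nu(\mu)=D_\eta(\mu+\nu)-D_\eta(\mu)$, it follows that
\begin{equation}\label{e:D2}
|D_\nu(\mu+\eta)-D_\nu(\mu)|\le\omega(\eta).
\end{equation}
Let $\Phi_m(\nu)=\int_{Q_m}D_\nu(Z_m(t))\,dt$. By \eqref{e:D2} and $\omega(w_k)\le2^{-k}$, we have $|\Phi_{m+1}-\Phi_m|\le2^{-m-1}$. Hence $\Phi_m$ converges to a function $\Phi$ with $|\Phi-\Phi_m|\le2^{-m}$ on $E$. This function is concave, and $R(\nu)\le\Phi(\nu)\le-R(-\nu)$; in particular $\Phi(0)=0$. Its directional derivative $\lim_{\theta\downarrow0}\Phi(\theta\nu)/\theta$ is therefore finite, superlinear in $\nu$, and at least $\Phi(\nu)$. The integral in \eqref{e:Psi} equals $m\Phi_m(\nu/m)$, which differs from $m\Phi(\nu/m)$ by at most $m2^{-m}$. So $\Psi$ exists and equals this directional derivative, and
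\begin{equation}\label{e:order}
R\le\Phi\le\Psi .
\end{equation}
This proves (i).

(ii): Let $k\le m$ and $\theta>0$. Freeze the variables $t_j$ with $j\ne k$, and put $\mu=\sum_{j\ne k}t_jw_j$ and $h(\xi)=D_{\theta w_k}(\mu+\xi w_k)$. Then $D_{-\theta w_k}(\mu+\xi w_k)=-h(\xi-\theta)$. By \eqref{e:D1}, any two values of $h$ differ by at most $\theta\omega(w_k)\le\theta$. Consequently
\[
\Big|\int_{-1/2}^{1/2}\big(h(\xi)-h(\xi-\theta)\big)\,d\xi\Big|=\Big|\int_{-\theta}^0\big(h(\xi+\tfrac12)-h(\xi-\tfrac12)\big)\,d\xi\Big|\le\theta^2 .
\]
Integrating over the frozen variables and letting $m\to\infty$, we get $|\Phi(\theta w_k)+\Phi(-\theta w_k)|\le\theta^2$. Hence $\Psi(w_k)+\Psi(-w_k)=0$. The seminorm $\nu\mapsto-\Psi(\nu)-\Psi(-\nu)$ thus vanishes at every $w_k$. It is bounded by $\omega$, so it vanishes on $F$. An odd superlinear function on a subspace is linear there.

(iii): Put $\Delta(\mu)=D_\nu(\mu)-R(\nu)\ge0$. By \eqref{e:order} we have $\Phi(\nu)=R(\nu)$, that is,
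\begin{equation}\label{e:zero}
\int_{Q_m}\Delta(Z_m(t))\,dt\to0 .
\end{equation}
Suppose that $\omega(\nu)>0$. Take $\eta$ in the span of the $w_k$ with $\omega(\eta+\nu)<\omega(\nu)$. For $0<\theta\le1$, homogeneity gives $\Delta(-\theta\nu)=\theta\omega(\nu)$, so $\Delta(\theta\eta)>0$ by \eqref{e:D2}. Fix $\theta$ so small that $\theta\eta\in Z_p(Q_p)$ for all large $p$. Write $\Delta(\theta\eta)=3\eps$, and fix such a $p$ with $2^{-p}\le\eps$. By continuity, $\Delta\circ Z_p\ge2\eps$ on a box $A\subseteq Q_p$ of positive volume. By \eqref{e:D2}, $\Delta\circ Z_m\ge\eps$ on $A\times Q_{m-p}$ for every $m>p$. This contradicts \eqref{e:zero}.
\end{proof}

We can now state our main result.

\begin{theorem}\label{t:main}
Let $c$ be given with a decomposition whose cells have at most two elements. Let $\Gamma$ be $c$-cyclically monotone, and let $s\in\Gamma$, with the normalization $c(s)=0$. Define $R$ by \eqref{e:R}. Define $\Psi$ by \eqref{e:Psi}, where $(f_k)$ lists the vectors $f_{n,C}$ in the lexicographic order of $(n,\min C)$, followed by zeros if $L$ is finite. Set $u_i=+\infty$ outside $\Gamma_i$ and, for $a\in\Gamma_i$,
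\begin{equation}\label{e:u}
u_i(a)=\begin{cases}\Psi(e_{i,a}),&\text{if $i$ is the least element of its cell;}\\-\Psi(-e_{i,a}),&\text{otherwise.}\end{cases}
\end{equation}
Then $(u_1,\dots,u_N)$ is a $c$-splitting tuple of $\Gamma$.

If all cells are singletons, then the contact set of this tuple is
\[
\widehat\Gamma=\big\{y\in Y\ \big|\ R(-[y])=-c(y)\big\},
\]
and $\widehat\Gamma$ lies in the contact set of every $c$-splitting tuple of $\Gamma$. In this case, if any $c$-splitting tuple has contact set exactly $\Gamma$, then so does $(u_1,\dots,u_N)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:R}(ii), Lemma~\ref{l:avg} applies. We first claim that
\begin{equation}\label{e:sandwich}
\Psi([y]_C)\le\sum_{i\in C}u_i(y_i)\le-\Psi(-[y]_C)\qquad(y\in Y,\ C\in\PP).
\end{equation}
For a singleton this amounts to $\Psi(\nu)+\Psi(-\nu)\le0$. For $C=\{i,j\}$ with $i<j$, put $\nu=e_{i,y_i}$ and $\mu=e_{j,y_j}$. The middle term is $\Psi(\nu)-\Psi(-\mu)$, and the claim follows from
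\[
\Psi(\nu)\ge\Psi(\nu+\mu)+\Psi(-\mu)\qquad\text{and}\qquad\Psi(-\mu)\ge\Psi(-\nu-\mu)+\Psi(\nu).
\]

Let $y\in Y$, and let $n$ satisfy $g_n(y)>-\infty$. By Lemma~\ref{l:avg}(i),
\[
\Psi([y]_C)\ge R([y]_C-f_{n,C})+\Psi(f_{n,C})\ge g_{n,C}(y_C)+\Psi(f_{n,C}).
\]
By Lemma~\ref{l:avg}(ii), $\sum_C\Psi(f_{n,C})=0$. Summing over $C$ and using \eqref{e:sandwich}, we get $\sum_iu_i(y_i)\ge g_n(y)$. The supremum over $n$ gives $\sum_iu_i(y_i)\ge c(y)$. Outside $Y$ this inequality is trivial.

Now let $x\in\Gamma$, let $n$ satisfy $g_n(x)>-\infty$, and put $\eta_C=[x]_C-f_{n,C}$. Since $-\eta_C=-[x]+\sum_{C'\ne C}\eta_{C'}$, we have
\[
R(\eta_C)\ge g_{n,C}(x_C)\qquad\text{and}\qquad R(-\eta_C)\ge-c(x)+\sum_{C'\ne C}g_{n,C'}(x_{C'}).
\]
Hence $\omega([x]_C-f_{n,C})\le c(x)-g_n(x)$. The infimum of the right-hand side over $n$ is $0$, so $[x]_C\in F$ for every cell $C$. By \eqref{e:sandwich} and the linearity of $\Psi$ on $F$,
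\[
\sum_iu_i(x_i)\le-\sum_C\Psi(-[x]_C)=-\Psi(-[x])\le-R(-[x])\le c(x).
\]
Thus $(u_1,\dots,u_N)$ is a $c$-splitting tuple of $\Gamma$.

Suppose that all cells are singletons. We have just seen that every $e_{i,a}$ then lies in $F$, so $F=E$ and $\Psi$ is linear. Let $y$ be in the contact set of $(u_1,\dots,u_N)$. Then $y\in Y$ and
\[
\Psi([y])=c(y)\le R([y])\le\Psi([y]).
\]
Lemma~\ref{l:avg}(iii) gives $R(-[y])=-R([y])=-c(y)$, so $y\in\widehat\Gamma$. Conversely, let $y\in\widehat\Gamma$, let $(v_1,\dots,v_N)$ be any $c$-splitting tuple of $\Gamma$, and take $\ell$ from Lemma~\ref{l:R}(iii). Then
\[
c(y)\le\sum_iv_i(y_i)=-\ell(-[y])\le-R(-[y])=c(y),
\]
so $y$ is in the contact set of $(v_1,\dots,v_N)$. This applies in particular to $v_i=u_i$.
\end{proof}

\begin{remark}\label{r:conj}
Regular potentials are obtained by the successive conjugation of \cite{GS}. For $i=1,\dots,N$ in turn, put
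\[
\bar u_i(a)=\sup\Big\{c(x)-\sum_{k<i}\bar u_k(x_k)-\sum_{k>i}u_k(x_k)\ \Big|\ x\in X,\ x_i=a\Big\}.
\]
By induction, $-\infty<\bar u_i\le u_i$ and each replacement preserves the splitting inequality. So $(\bar u_1,\dots,\bar u_N)$ is again a $c$-splitting tuple of $\Gamma$, possibly with a larger contact set. If $c$ is lower semicontinuous or convex in $x_i$, then so is $\bar u_i$.

For $N=2$ and the trivial decomposition, $(\bar u_1,\bar u_2)$ is exactly the pair $(\rho,\rho^c)$ of Fact~\ref{f:Rock}. Indeed, all $f_k$ vanish, so $\Psi=R$. Let $a\in\Gamma_1$. For a chain as in \eqref{e:rho}, the points $y^j=(x_1^{j+1},x_2^j)$ satisfy $\sum_j([y^j]-[x^j])=e_{1,a}$, whence $R(e_{1,a})\ge\rho(a)$. Lemma~\ref{l:R}(iii), applied to $(\rho,\rho^c)$, gives the opposite inequality. So $u_1=\rho$ on $\Gamma_1$. For every $a\in X_1$ it follows that
\[
\bar u_1(a)=\sup_{x\in\Gamma}\big(\rho(x_1)+c(a,x_2)-c(x)\big)=\rho(a),
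\]
where the last equality comes from splitting off the last term in \eqref{e:rho}. Finally, $\bar u_2=\bar u_1^c=\rho^c$.
\end{remark}

Combining Theorem~\ref{t:main} with the summation argument of \cite{BBW} gives a statement which contains both results.

\begin{corollary}\label{c:sum}
Let $\mathcal J$ be a family of subsets of $I$, each with at least two elements, and let $c(x)=\sum_{J\in\mathcal J}c_J(x_J)$. Suppose that each $c_J$ is $2$-decomposable and each $\Gamma_J$ is $c_J$-cyclically monotone. Let $(u_i^J)_{i\in J}$ be a $c_J$-splitting tuple of $\Gamma_J$, for instance the explicit one of Theorem~\ref{t:main} or Remark~\ref{r:conj}, and let $A_J$ be its contact set. Then the functions $u_i=\sum_{J\ni i}u_i^J$ form a $c$-splitting tuple of $\Gamma$ with contact set $\bigcap_JP_J^{-1}(A_J)$.
\end{corollary}

\begin{proof}
Add the inequalities $c_J(x_J)\le\sum_{i\in J}u_i^J(x_i)$. The sum is an equality if and only if each of them is.
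\end{proof}

If $\mathcal J$ is the family of all pairs, then decomposability is automatic and we recover Fact~\ref{f:BBW}, with the same potentials. If $\mathcal J=\{I\}$, then the hypothesis on $\Gamma$ is necessary as well as sufficient.

\section{The classical cost function and sets with and without explicit $c$-splitting tuples}

Let $H$ be a real Hilbert space. As in \cite{BBW}, we denote the classical cost on $H^N$ by
\[
c_1(x)=\sum_{i<j}\scal{x_i}{x_j}.
\]
It differs from $\frac12\|\sum_ix_i\|^2$ and from $-\frac12\sum_{i<j}\|x_i-x_j\|^2$ by sums of functions of one variable, so our conclusions carry over to these costs. If $H$ is separable, then Example~\ref{ex:dec}(ii) and Theorem~\ref{t:main} give one formula which splits every $c_1$-cyclically monotone subset of $H^N$. Remark~\ref{r:conj} then makes the potentials convex and lower semicontinuous. Here is a small instance to which Fact~\ref{f:BBW} does not apply.

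\begin{example}\label{ex:two}
Let $N=3$, $H=\RR^2$, $z=\big((1,1),(2,0),(1,-2)\big)$, $\Gamma=\{0,z\}$ and $s=0$. Then $\scal{z_1}{z_2}=\scal{z_2}{z_3}=2$ and $\scal{z_1}{z_3}=-1$, so $\Gamma_{1,3}$ is not monotone. We may restrict $c_1$ to the sets $X_i=\{0,z_i\}$. We use the cells $\{1,3\}$ and $\{2\}$, with $L=\{0,1\}$, $g_{n,\{1,3\}}=c_1(\cdot,nz_2,\cdot)$ and $g_{n,\{2\}}=-\iota_{\{nz_2\}}$.

Since $E$ is finite-dimensional, $R$ is the minimum of its linear majorants $\ell$. Write $\alpha_i=\ell(e_{i,z_i})$ and $h_n=\ell(f_{n,\{2\}})$. The steps impose
\[
\alpha_1+\alpha_2+\alpha_3\le3,\qquad h_n\le n\alpha_2,\qquad\eps\alpha_1+\eps'\alpha_3+h_n\ge2n(\eps+\eps')-\eps\eps'
\]
for $n,\eps,\eps'\in\{0,1\}$. The solutions are given by $\alpha_1,\alpha_3\in[0,1]$, $h_0=0$ and $h_1=\alpha_2=3-\alpha_1-\alpha_3$. In particular $R(0)=0$, and $\ell(Z_m(t))=(t_4-2t_3)\alpha_2/48$ for $m\ge4$. The integrand in \eqref{e:Psi} therefore tends to $\ell(\nu)$, with $\alpha=(1,1,1)$ where $t_4>2t_3$ and with $\alpha=(0,3,0)$ where $t_4<2t_3$. Hence
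\[
u_i(0)=0\qquad\text{and}\qquad\big(u_1(z_1),u_2(z_2),u_3(z_3)\big)=\big(\tfrac12,2,\tfrac12\big).
\]
The contact set is exactly $\Gamma$. With $R$ in place of $\Psi$, formula \eqref{e:u} would give the values $(0,1,1)$, whose sum is not $c_1(z)=3$.
\end{example}

We turn to arbitrary Hilbert spaces. The next theorem shows that finding $c_1$-splitting tuples is as hard as finding linear majorants of an arbitrary superlinear function.

\begin{theorem}\label{t:univ}
Let $N\ge3$ and let $W$ be a vector space over $\QQ$. Let $r\colon W\to\RR$ be superadditive, with $r(qa)=qr(a)$ for all rational $q\ge0$, and let $M(r)$ be the set of additive functions $\ell\colon W\to\RR$ with $\ell\ge r$. Then there are a Hilbert space $H$, a bounded $c_1$-cyclically monotone set $\Gamma\subseteq H^N$, a point $s\in\Gamma$ and maps $\lambda_i\colon\Gamma_i\to W$ such that $\ell\mapsto(\ell\circ\lambda_i)_{i\in I}$ is a bijection from $M(r)$ onto
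\[
U(\Gamma,s)=\big\{\big(u_i|_{\Gamma_i}-u_i(s_i)\big)_{i\in I}\ \big|\ (u_1,\dots,u_N)\text{ is a $c_1$-splitting tuple of }\Gamma\big\}.
\]
If $W$ is countable, then $H$ is separable. If $W$ is a real vector space and $r$ is superlinear, then $M(r)$ is the set of linear majorants of $r$.
\end{theorem}

\begin{proof}
We first build a sum of three two-marginal costs on abstract sets, and then we realize these costs as inner products.

\emph{Step 1: the abstract model.} Let $B=\{a\in W\mid r(a)\ge-1,\ r(-a)\ge-1\}$. Then $B=-B$, $\frac12B\subseteq B$, and $|r|\le1$ on $B$. Moreover, each $a\in W$ satisfies $2^{-n}a\in B$ for all large $n$. Take an extra point $o$ and put
\[
S_1=(B\times\{0,1\})\cup\{o\},\quad S_2=\big\{(a_0,b_0,a_1,b_1)\in B^4\ \big|\ a_0+b_0=a_1+b_1\big\},\quad S_3=B\times\{0,1\}.
\]
We write $\tau=(a_0,b_0,a_1,b_1)$ for a point of $S_2$. Define $\lambda_i\colon S_i\to W$ by
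\[
\lambda_1(a,\eps)=a,\qquad\lambda_1(o)=0,\qquad\lambda_2(\tau)=-a_0-b_0,\qquad\lambda_3(b,\eps)=b,
\]
and let $\lambda(\xi,\tau,\zeta)=\lambda_1(\xi)+\lambda_2(\tau)+\lambda_3(\zeta)$. Let $\kappa=\kappa_{1,2}+\kappa_{2,3}+\kappa_{1,3}$, where
\begin{align*}
\kappa_{1,2}(\xi,0)&=5+r(\lambda_1(\xi))&&\text{for every }\xi\in S_1,\\
\kappa_{1,2}(\xi,\tau)&=5&&\text{if }\tau\ne0\text{ and }\xi\in\{(a_0,0),(a_1,1)\},\\
\kappa_{2,3}(\tau,\zeta)&=5&&\text{if }\zeta\in\{(b_0,0),(b_1,1)\},\\
\kappa_{1,3}(\xi,(b,\eps))&=5&&\text{if }\xi=o\text{ or }\xi\in B\times\{\eps\},
\end{align*}
and all other values are $0$. Let $\Lambda\subseteq S_1\times S_2\times S_3$ consist of the points
\[
\big((a_\eps,\eps),\tau,(b_\eps,\eps)\big)\qquad\text{and}\qquad\big(o,0,(0,\eps)\big),\qquad\text{where }\tau\in S_2,\ \eps\in\{0,1\}.
\]
On $\Lambda$ we have $\kappa=15$ and $\lambda=0$. Taking $\tau=(a,a,a,a)$ shows that $\Lambda_i=S_i$ for $i=1,3$, and clearly $\Lambda_2=S_2$. We claim that
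\begin{equation}\label{e:dom}
\kappa\le15+r\circ\lambda\qquad\text{on }S_1\times S_2\times S_3 .
\end{equation}
Each value of $\lambda$ is a sum of four elements of $B$, so the right-hand side is at least $11$. If one of the three terms of $\kappa(\xi,\tau,\zeta)$ vanishes, then $\kappa(\xi,\tau,\zeta)\le11$. Suppose that none vanishes. If $\tau\ne0$, then $(\xi,\tau,\zeta)\in\Lambda$. If $\tau=0$, then $\lambda_3(\zeta)=0$, so both sides of \eqref{e:dom} equal $15+r(\lambda_1(\xi))$. This proves \eqref{e:dom}.

Let $y^1,\dots,y^p$ arise from $x^1,\dots,x^p\in\Lambda$ by permuting each coordinate. Then $\sum_j\lambda(y^j)=\sum_j\lambda(x^j)=0$. By \eqref{e:dom} and superadditivity,
\[
\sum_j\kappa(y^j)\le15p+r\Big(\sum_j\lambda(y^j)\Big)=15p=\sum_j\kappa(x^j).
\]
So $\Lambda$ is $\kappa$-cyclically monotone.

\emph{Step 2: its splitting tuples.} Let $s=(o,0,(0,0))$, so that $\lambda_i(s_i)=0$. If $\ell\in M(r)$, then $(\ell\circ\lambda_1,\ell\circ\lambda_2,15+\ell\circ\lambda_3)$ is a $\kappa$-splitting tuple of $\Lambda$ by \eqref{e:dom}. It determines $\ell$ on $B$, and hence on $W$.

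Conversely, let $(u_1,u_2,u_3)$ be a $\kappa$-splitting tuple of $\Lambda$, and put $v_i=u_i-u_i(s_i)$. Then $v_1\oplus v_2\oplus v_3\ge\kappa-15$, and the left-hand side vanishes on $\Lambda$. The points $(o,0,(0,\eps))$ give $v_3(0,\eps)=0$, and the points $((0,\eps),0,(0,\eps))$ then give $v_1(0,\eps)=0$. For every $\tau\in S_2$,
\begin{equation}\label{e:pex}
v_1(a_0,0)+v_3(b_0,0)=-v_2(\tau)=v_1(a_1,1)+v_3(b_1,1).
\end{equation}
Put $\psi(a)=v_1(a,0)$. Taking for $\tau$ the points $(a,0,a,0)$, $(a,0,0,a)$ and $(0,a,a,0)$ in turn, we find
\[
v_1(a,1)=v_3(a,1)=v_3(a,0)=\psi(a)\qquad(a\in B).
\]
Taking $\tau=(a,b,a+b,0)$ gives $\psi(a+b)=\psi(a)+\psi(b)$ whenever $a,b,a+b\in B$. The splitting inequality at $((a,0),0,(0,0))$ gives $\psi(a)\ge r(a)$. Consequently
\begin{equation}\label{e:ell}
\ell(a)=2^nv_1(2^{-n}a,0),\qquad\text{where }2^{-n}a\in B,
\end{equation}
does not depend on $n$ and defines an element $\ell\in M(r)$. By the above and \eqref{e:pex}, $v_i=\ell\circ\lambda_i$ for $i=1,2,3$.

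\emph{Step 3: the Hilbert space.} Let $H=\ell^2(S_1)\times\ell^2(S_3)\times\RR\times\ell^2(\{0,1\})$, and denote the standard unit vectors by $\delta$. Put $d(a,\eps)=\delta_\eps$ and $d(o)=\delta_0+\delta_1$. Define $\phi_i\colon S_i\to H$ by
\begin{align*}
\phi_1(\xi)&=\big(\delta_\xi,\ 0,\ 5+r(\lambda_1(\xi)),\ d(\xi)\big),\\
\phi_2(\tau)&=\big(5\delta_{(a_0,0)}+5\delta_{(a_1,1)},\ 5\delta_{(b_0,0)}+5\delta_{(b_1,1)},\ 0,\ 0\big)\qquad(\tau\ne0),\\
\phi_2(0)&=\big(0,\ 5\delta_{(0,0)}+5\delta_{(0,1)},\ 1,\ 0\big),\\
\phi_3(b,\eps)&=\big(0,\ \delta_{(b,\eps)},\ 0,\ 5\delta_\eps\big).
\end{align*}
These maps are injective and bounded, and $\scal{\phi_i(\cdot)}{\phi_j(\cdot)}=\kappa_{i,j}$ for $1\le i<j\le3$. Identify $S_i$ with $\phi_i(S_i)$. Let $\Gamma=\Lambda\times\{0\}^{N-3}$, pad $s$ with zeros, and put $\lambda_i(0)=0$ for $i>3$. Then $c_1=\kappa$ on $\Gamma_1\times\cdots\times\Gamma_N$. Cyclic monotonicity involves only this product, and potentials on the $\Gamma_i$ can be extended by $+\infty$. So Steps 1 and 2 give the assertions about $\Gamma$. If $W$ is countable, then so are $S_1$ and $S_3$, and $H$ is separable.

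Finally, let $W$ be real, let $r$ be superlinear, and let $\ell\in M(r)$. Then $r(ta)\le\ell(ta)\le-r(-ta)$. The additive function $t\mapsto\ell(ta)$ is thus bounded on $[0,1]$, and so it is linear.
\end{proof}

By \eqref{e:ell}, the bijection is an affine homeomorphism for pointwise convergence. Working in ZFC, let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space, let $W$ be the dual space, and let $r(a)=\min_Ka$. Then $M(r)$ is a copy of $K$. So every such $K$ is affinely homeomorphic to some $U(\Gamma,s)$.

\begin{corollary}\label{c:HB}
Let $N\ge3$. In ZF the following assertions are equivalent.
\begin{enumerate}
\item \textup{(HB)} holds.
\item For all sets $X_1,\dots,X_N$ and all $c\colon X\to\RR$, every $c$-cyclically monotone set is $c$-splitting.
\item For every Hilbert space $H$, every bounded $c_1$-cyclically monotone subset of $H^N$ is $c_1$-splitting.
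\end{enumerate}
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii): Normalize $c(s)=0$ and form $R$ with the trivial decomposition. By Lemma~\ref{l:R}(ii) and (HB), $R$ has a linear majorant $\ell$. Then $\ell([y])\ge c(y)$ on $Y$ and $\ell(-[x])\ge-c(x)$ on $\Gamma$. So the functions $u_i(a)=\ell(e_{i,a})$, extended by $+\infty$, form a $c$-splitting tuple. The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) follows from Theorem~\ref{t:univ}.
\end{proof}

To draw a conclusion about formulas, we use a result of Solovay and Pincus. A \emph{nonprincipal measure} on $\NN$ is a finitely additive probability measure which is defined on all subsets of $\NN$ and vanishes on finite sets.

\begin{fact}[see \cite{Sol,PS}]\label{f:PS}
If \textup{ZF} is consistent, then so is each of the following theories:
\begin{enumerate}
\item \textup{ZF${}+{}$DC${}+{}$}``there is no nonprincipal measure on $\NN$'';
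\item \textup{ZFC${}+{}$}``no nonprincipal measure on $\NN$ is definable from ordinal and real parameters''.
\end{enumerate}
\end{fact}

\begin{example}
Assume that ZF is consistent. Apply Theorem~\ref{t:univ} to $W=\ell^\infty$ and $r=\liminf$. The resulting set $\Gamma$ is defined without parameters and is $c_1$-cyclically monotone. From any splitting tuple, \eqref{e:ell} defines a linear functional $\ell$ with $\liminf\le\ell\le\limsup$. Its values on characteristic functions form a nonprincipal measure on $\NN$.

By Fact~\ref{f:PS}(i), ZF${}+{}$DC does not prove that $\Gamma$ is $c_1$-splitting. Allowing the axiom of choice in the verification of a formula does not help. A sequence in $\Gamma$ is coded by a real number, so by Fact~\ref{f:PS}(ii) it is consistent with ZFC that no splitting tuple is definable from $\Gamma$ and a sequence of its points.

The same example shows that upper semicontinuous costs on second countable spaces, unlike lower semicontinuous ones, admit no such construction. Give $B$ the topology induced by $a\mapsto(a,r(a))\in\RR^\NN\times\RR$, and let $o$ be isolated. The sets $S_i$ become second countable metrizable spaces. Each $\kappa_{i,j}$ is a maximum of at most two functions, each of which is continuous and positive on a closed set and vanishes elsewhere. Hence $\kappa$ is bounded and upper semicontinuous, and the argument above applies to $\Lambda$.
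\end{example}

Formula \eqref{e:rho} uses only $c$, $\Gamma$ and $s$, so its output is invariant under all symmetries of these data. Theorem~\ref{t:main} also uses an enumerated decomposition of $c$. Our next example shows that some extra input of this kind is needed, even in a separable Hilbert space.

\begin{example}
Let $\mathbb F$ be the free group on two letters $\alpha,\beta$, acting on functions on $\mathbb F$ by left translation. For $\gamma\in\{\alpha^{\pm1},\beta^{\pm1}\}$, let $\chi_\gamma$ be the characteristic function of the set of reduced words beginning with $\gamma$. The classical paradoxical decomposition of $\mathbb F$ reads
\[
\chi_\alpha+\alpha\cdot\chi_{\alpha^{-1}}=1=\chi_\beta+\beta\cdot\chi_{\beta^{-1}},\qquad\sum_\gamma\chi_\gamma\le1 .
\]
Let $W$ be the rational span of all translates of the $\chi_\gamma$, and let $r(a)=\inf a$. Since $W$ is countable, Theorem~\ref{t:univ} gives a separable space $H$.

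The group acts on $B$, and hence on the $S_i$, fixing $o$ and the labels $\eps$. It acts orthogonally on $H$ by permuting the unit vectors of the first two factors. The maps $\phi_i$ commute with these actions, so $\Gamma$ is invariant and $s$ is fixed. Suppose that a splitting tuple of $\Gamma$ had an invariant first potential. Then the function $\ell\in M(r)$ in \eqref{e:ell} would be invariant. Since $\inf\le\ell\le\sup$, we would get $2=2\ell(1)=\sum_\gamma\ell(\chi_\gamma)\le1$. Hence $\Gamma$ has no invariant splitting tuple.
\end{example}

\section{Sums of two-marginal cost functions}

We return to the costs of Fact~\ref{f:BBW}. Let $G$ be a simple graph with vertex set $I$, identified with its set of edges, and let $G_0\subseteq G$. Denote by $\mathcal C(G,G_0)$ the class of all costs
\[
c(x)=\sum_{\{i,j\}\in G}c_{i,j}(x_i,x_j)
\]
on products of arbitrary sets such that $c_{i,j}$ is $1$-decomposable for every edge outside $G_0$. Nothing is assumed about the edges in $G_0$. By Example~\ref{ex:dec}(i), $c_{i,j}$ is $1$-decomposable as soon as one of its two variables ranges over a second countable space and $c_{i,j}$ is lower semicontinuous in that variable.

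Recall that the edges of $G$ are partitioned into \emph{blocks}, two distinct edges being in the same block if and only if they lie on a common cycle \cite[Section~3.1]{Die}. The next lemma is a form of the familiar fact that transport problems on a tree decouple along the edges.

\begin{lemma}\label{l:block}
Let $c\in\mathcal C(G,G_0)$, let $J$ be the vertex set of a block, and let $c_J$ be the sum of the $c_{i,j}$ over the edges of this block. If $\Gamma$ is $c$-cyclically monotone, then $\Gamma_J$ is $c_J$-cyclically monotone.
\end{lemma}

\begin{proof}
Delete the edges of the block from $G$. Each component of the remaining graph contains at most one vertex of $J$. Otherwise, a shortest remaining path between two vertices of $J$, together with a path inside the block, would form a cycle with edges in two different blocks.

Let $x^1,\dots,x^p\in\Gamma$ and permutations $\sigma_i$, $i\in J$, be given. Put $\sigma_k=\sigma_i$ for every $k$ in the component of $i\in J$, and let all remaining $\sigma_k$ be the identity. The two ends of any edge outside the block now carry the same permutation. Such an edge contributes equally to both sides of the cyclic monotonicity inequality for $c$. Cancelling these contributions leaves the inequality for $c_J$.
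\end{proof}

\begin{theorem}\label{t:graph}
Consider the statement
\begin{equation}\tag{S}
\text{for every $c\in\mathcal C(G,G_0)$, every $c$-cyclically monotone set is $c$-splitting.}
\end{equation}
\begin{enumerate}
\item If no cycle of $G$ contains two consecutive edges of $G_0$, then \textup{(S)} is a theorem of \textup{ZF}. An explicit splitting tuple is given by Corollary~\ref{c:sum}, applied to the blocks of $G$.
\item Otherwise, \textup{(S)} is equivalent to \textup{(HB)} in \textup{ZF}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Consider a block with vertex set $J$. By hypothesis, its edges which belong to $G_0$ are pairwise disjoint. Partition $J$ into these edges and singletons. Every term of $c_J$, viewed as a function on $X_J$, has a decomposition over this partition. By Example~\ref{ex:dec}(iii), $c_J$ is $2$-decomposable. Now apply Lemma~\ref{l:block} and Corollary~\ref{c:sum}.

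(ii): By Corollary~\ref{c:HB}, (HB) implies (S). Conversely, assume (S), and let $r$ be a superlinear function on a real vector space $W$. Relabel the vertices so that $1,2,\dots,m$ is a cycle of $G$, where $m\ge3$, and $\{1,2\},\{2,3\}\in G_0$. Take $S_i$, $\kappa$ and $\Lambda$ from the proof of Theorem~\ref{t:univ}. Let $X_i=S_i$ for $i\le3$, let $X_i=\{0,1\}$ for $3<i\le m$, and let $X_i$ be a singleton for $i>m$. Given $x\in X$, let $\eps_3$ be the second component of $x_3$, and let $\eps_i=x_i$ for $3<i\le m$. Define
\[
c(x)=\kappa_{1,2}(x_1,x_2)+\kappa_{2,3}(x_2,x_3)+\kappa_{1,3}\big(x_1,(0,\eps_m)\big)-5\sum_{i=3}^{m-1}|\eps_i-\eps_{i+1}| .
\]
Each term after the first two depends on one of its variables only through a quantity with two values, so it is $1$-decomposable. Giving all other edges the cost $0$, we see that $c\in\mathcal C(G,G_0)$.

The function $\kappa_{1,3}(\xi,(b,\eps))$ does not depend on $b$ and takes only the values $0$ and $5$. Hence $c(x)\le\kappa(x_1,x_2,x_3)$, with equality when $\eps_3=\cdots=\eps_m$. Since $\Lambda$ is $\kappa$-cyclically monotone, it follows that
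\[
\Gamma=\{x\in X\mid(x_1,x_2,x_3)\in\Lambda,\ \eps_3=\cdots=\eps_m\}
\]
is $c$-cyclically monotone. By (S), it has a splitting tuple $(u_1,\dots,u_N)$. On the set where $\eps_3=\cdots=\eps_m$, the variables $x_4,\dots,x_N$ are functions of $x_3$. So there $\sum_{i\ge3}u_i(x_i)$ is a function $\tilde u_3(x_3)$, and $(u_1,u_2,\tilde u_3)$ is a $\kappa$-splitting tuple of $\Lambda$. Formula \eqref{e:ell} now yields a linear majorant of $r$.
\end{proof}

We close with the two extreme cases.

\begin{example}
Let $G_0=G$, so that all couplings are arbitrary. Then case (i) occurs exactly when $G$ is a forest. The blocks are then single edges, so the hypothesis of Fact~\ref{f:BBW} holds for every $c$-cyclically monotone set by Lemma~\ref{l:block}. For every other graph, splitting all $c$-cyclically monotone sets requires the full Hahn--Banach theorem.

Now let $G$ be the complete graph. Then case (i) occurs exactly when the edges of $G_0$ are pairwise disjoint. Thus Theorem~\ref{t:main} tolerates $\lfloor N/2\rfloor$ arbitrary couplings on disjoint pairs of marginals, whereas no choice-free construction tolerates two arbitrary couplings which share a marginal.
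\end{example}

\end{document}
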